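\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[left=2cm,right=2cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ep}{E_{\mathrm{pas}}}
\newcommand{\Eo}{E_{\mathrm{opt}}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
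\allowdisplaybreaks

\title[Energy-optimal feedback control of port-Hamiltonian systems]{Energy-optimal feedback control of port-Hamiltonian systems: the price of passivity and exact turnpikes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study state transitions of port-Hamiltonian (pH) systems with minimal energy supply and inputs in a compact convex set. It was an open problem whether this task has a feedback solution and whether damping injection is optimal. We answer both questions.
First, we consider nonlinear pH systems with constant input matrix near a nondegenerate energy minimum with controllable and observable linearization. Passive controllers without initial energy are optimal to leading order if and only if, at the minimum, the range of the dissipation matrix lies in that of the input matrix. Otherwise, all of them miss a fixed fraction of the energy on an open cone of small initial states.
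Second, for every linear pH system with positive definite energy, we construct a state feedback of dry-friction type whose closed-loop solutions from feasible states are exactly the optimal trajectories.
Third, we prove an exact turnpike theorem. If the linear system is controllable and has positive resistance at every frequency, and the target is reachable from the origin, then every optimal trajectory is a single singular arc outside two end intervals of horizon-independent length. The number of inputs and the order of the arc are arbitrary.
The first and third results assume that zero is an interior input value.
\end{abstract}
\maketitle

\section{Introduction}
Port-Hamiltonian (pH) models make the storage, routing and dissipation of energy explicit \cite{SchaJelt14}. Two approaches to control build on this structure. Passivity-based control shapes the energy and injects damping \cite{Ortega01}, and it produces a feedback. Energy-optimal control minimizes the energy supplied during a state transition \cite{Schaller21}, and it produces an open-loop input. The latter problem is singular because its cost is linear in the input. It is strictly dissipative, so that under reachability conditions its solutions spend most of the time near the states without dissipation \cite{Schaller21,Faulwasser22,Karsai24}. The control on singular arcs is described in \cite{Hidden}, which also gives a feedback formula when the constraints are inactive. These results do not tell when a constrained optimal trajectory is singular, nor how the control depends on the state elsewhere. Sarkar, Singh, Schaller and Worthmann \cite[Section 2]{Sarkar25} state as an open problem whether there is a feedback solution, and whether a passivity-based scheme such as damping injection is energy optimal.

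In this work, we answer both questions and determine the long-term structure of the solutions. We first compare optimal control with all passive controllers that start without stored energy, including nonlinear, dynamic and time-varying ones. We do so for nonlinear systems with constant input matrix, near a nondegenerate energy minimum with controllable and observable linearization. Passive controllers are optimal to leading order exactly when all dissipation is collocated with the input (Theorem~\ref{th:passive}). Without collocation, the share of the optimal energy that they recover can be arbitrarily small, already with two states. We then solve the linear problem by a state feedback, for every compact convex input set (Theorem~\ref{th:feedback}). It acts as dry friction on the output of a shaped energy. Finally, we prove an exact turnpike property for controllable linear systems with positive resistance at all frequencies and targets reachable from the origin. Outside two end intervals of fixed length, an optimal trajectory is a single singular arc (Theorem~\ref{th:turnpike}). Theorems~\ref{th:passive} and~\ref{th:turnpike} require zero to be an interior input value.

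The closest earlier results are the following. Optimal energy extraction without constraints goes back to Willems \cite{Willems71}, see also \cite{Hughes}. Passive inputs are studied under the name of self-powered control \cite{Ligeikis}, and the benefit of reversing the power flow is familiar in wave energy conversion \cite{Falnes}. We are not aware of a characterization of the systems in which passivity costs nothing. Feedback synthesis from the value function is classical \cite{Berkovitz,Frankowska}, and convex value functions are used for constrained regulators with a control penalty in \cite{Goebel}. Our synthesis has to cope with a singular cost and a terminal constraint, where the value function need not be Lipschitz. Singular arcs are known to be reached in finite time in single-input regulators \cite{Wonham} and in problems of Fuller type \cite{Zelikin}. Exact turnpikes are also known when every singular arc is a steady state \cite{FaulBonvin} and for nonsmooth tracking costs \cite{Gugat}. Our theorem allows any number of inputs, non-stationary singular arcs, and different orders in different input channels. Its proof combines the reduction of singular problems to regular ones \cite{WKS} with hole filling \cite{Widman}, in the spirit of energy methods for compact support \cite{Bernis}. It uses no information about switching times, which may accumulate.

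Section~\ref{se:prelims} states the problem. Section~\ref{se:passive} treats passive controllers, Section~\ref{se:feedback} constructs the optimal feedback, and Section~\ref{se:turnpike} proves the exact turnpike property. Two examples follow in Section~\ref{se:examples}, and Section~\ref{se:conclusion} concludes.\medskip

\noindent{\bf Notation:} We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|$ for the norm of $L^2(0,\infty)$, and $\mathbb B_\delta(v)$ for the closed ball of radius $\delta$ around $v$. The letter $c$ denotes positive constants that may change from line to line.

\section{Preliminaries and problem description}\label{se:prelims}
Consider the linear pH system
\begin{equation}\label{eq:ph}
\dot x=Ax+Bu,\qquad y=B^\top Qx,\qquad A=(J-R)Q,
\end{equation}
with $J=-J^\top$, $R=R^\top\ge0$ and $Q=Q^\top>0$ in $\R^{n\times n}$, and $B\in\R^{n\times m}$. With $H(x)=\frac12x^\top Qx$ and $C=R^{1/2}Q$, the power balance reads
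\begin{equation}\label{eq:balance}
\ddt H(x)=u^\top y-|Cx|^2 .
\end{equation}
Throughout, $\U\subset\R^m$ is nonempty, compact and convex. The energy-optimal transition from $x_0$ to $x_T$ solves
\begin{equation}\label{eq:ocp}\tag{OCP}
\min_{u\in L^1(0,T;\U)}\int_0^Tu^\top y\dd t\quad\text{s.t. \eqref{eq:ph}},\quad x(0)=x_0,\quad x(T)=x_T .
\end{equation}
By \eqref{eq:balance}, this is the same as minimizing the \emph{dissipation} $\int_0^T|Cx|^2\dd t$. A feasible problem has a solution by weak compactness.

A \emph{trajectory} is a solution of \eqref{eq:ph} with a locally bounded measurable input. It is \emph{admissible} if $u(t)\in\U$ almost everywhere and \emph{lossless} if $Cx\equiv0$. It is \emph{optimal} on an interval if it is admissible and has the least dissipation among the admissible trajectories with the same end values. Optimality passes to subintervals. We recall the splitting into undamped and damped modes.

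\begin{lemma}[{\cite[Lemma 2]{Schaller21}}]\label{le:split}
There are $A$-invariant subspaces with $\R^n=\X_c\oplus\X_s$ such that $C$ vanishes on $\X_c$, the group $e^{At}$ preserves $H$ on $\X_c$, and $A$ is Hurwitz on $\X_s$.
\end{lemma}

We write $x=x_c+x_s$ accordingly. By Lemma~\ref{le:split}, $G(s)=C(sI-A)^{-1}B$ has no poles on the imaginary axis. It is related to the transfer function $Z$ from $u$ to $y$ by $Z(i\omega)+Z(i\omega)^*=2G(i\omega)^*G(i\omega)$. We therefore say that the system has \emph{positive resistance} if $G(i\omega)$ is injective for all $\omega\in\R$.

\begin{problem}
Decide when damping injection, or any other passive controller, is energy optimal. Find a state feedback that generates the solutions of \eqref{eq:ocp}, and describe these solutions on long horizons.
\end{problem}

\section{Passive controllers}\label{se:passive}
In this section only, we allow the nonlinear dynamics
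\begin{equation}\label{eq:nl}
\dot x=f(x)+Bu,\qquad f(x)=(J(x)-R(x))\nabla H(x),\qquad y=B^\top\nabla H(x),
\end{equation}
with $J(x)$ skew-symmetric and $R(x)$ symmetric positive semidefinite. The balance \eqref{eq:balance} holds with $Cx$ replaced by $z(x)=R(x)^{1/2}\nabla H(x)$.

\begin{assumption}\label{as:nl}
The maps $J,R$ are $C^1$, the energy $H$ is $C^2$ with $H(0)=0$, $\nabla H(0)=0$ and $Q=\nabla^2H(0)>0$, and $0\in\inte\U$. The linearization \eqref{eq:ph}, with $A=(J(0)-R(0))Q$, is controllable and observable.
\end{assumption}

\begin{definition}
An admissible input on $[0,T]$ is passive for the initial state $x_0$ if $\int_0^tu^\top y\dd s\le0$ for all $t\in[0,T]$. We denote by $\Ep(x_0)$ the supremum of the recovered energy $-\int_0^Tu^\top y\dd t$ over all $T>0$ and all passive inputs. We denote by $\Eo(x_0)$ its supremum over all $T>0$ and all admissible inputs with $x(T)=0$.
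\end{definition}

Every damping injection $u=-\psi(t,x,y)$ with $y^\top\psi\ge0$ and values in $\U$ produces passive inputs. So does the interconnection with a passive controller whose storage is initially zero. On the other hand, $-\Eo(x_0)$ is the limit, as $T\to\infty$, of the optimal value of \eqref{eq:ocp} for \eqref{eq:nl} with $x_T=0$. Clearly $\Eo\le H$.

After a linear change of coordinates we may assume $Q=I$, and we put $C=R(0)^{1/2}$. By observability, $A-kBB^\top$ is Hurwitz for every $k>0$. Let $W_0(x_0)$ be the infimum of the dissipation over all trajectories of the linearization that lead from $x_0$ to $0$ in finite time, without input constraints. The first claim of the next lemma is classical \cite{Willems71}.

\begin{lemma}\label{le:lure}
Under Assumption~\ref{as:nl}, $W_0$ is a quadratic form, and there is a matrix $L$ such that
\begin{equation}\label{eq:lure}
\ddt W_0(x)=|Lx|^2-|Cx|^2
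\end{equation}
along all trajectories of the linearization. If $\ran R(0)\not\subset\ran B$, there is a unit vector $e$ with $B^\top e=0$ and $Le\neq0$.
\end{lemma}
\begin{proof}
The trajectories that reach $0$, extended by zero, form a vector space on which the dissipation is a nonnegative quadratic form. The map $x\mapsto x(0)$ is onto, so the infimum over its fibres is a quadratic form $W_0(x)=x^\top Mx$. Concatenation gives $W_0(x(0))\le\int_0^t|Cx|^2\dd s+W_0(x(t))$. Hence $|Cx|^2+2x^\top M(Ax+Bu)\ge0$ for all $x$ and $u$. Thus $MB=0$ and $C^\top C+MA+A^\top M=L^\top L$ for some $L$, which is \eqref{eq:lure}.

The feedback $u=-y$ shows that $W_0(x_0)\le\|Cx\|^2=\frac12|x_0|^2-\|y\|^2<\frac12|x_0|^2$ for $x_0\ne0$. So $S(x)=\frac12|x|^2-W_0(x)$ is positive definite, and $\ddt S(x)=u^\top y-|Lx|^2$. Let $P$ be the orthogonal projection onto $\ker B^\top$. Since $\ran(I-P)=\ran B$, every solution of $\dot x=PAx$ in $\ker B^\top$ is a trajectory with $y=0$. If $LP=0$, these solutions conserve $S$, and therefore $0=\tr(PAP)=-\tr(PR(0)P)$. This gives $R(0)P=0$, that is, $\ran R(0)\subset\ran B$.
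\end{proof}

\begin{theorem}\label{th:passive}
Let Assumption~\ref{as:nl} hold.
\begin{enumerate}
\item[(a)] If $\ran R(0)\subset\ran B$, then for every $\gamma>0$ there are $k,T>0$ such that the damping injection $u=-ky$ is admissible and recovers at least $(1-\gamma)H(x_0)$ on $[0,T]$ for all small $x_0$. In particular, $\Ep(x_0)\ge\Eo(x_0)-o(|x_0|^2)$.
\item[(b)] If $\ran R(0)\not\subset\ran B$, then there are $\gamma>0$ and a nonempty open cone $\mathcal C$ such that
\[
\Ep(x_0)\le\Eo(x_0)-\gamma H(x_0)\qquad\text{for all small }x_0\in\mathcal C .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Write $R(0)=B\Gamma B^\top$. In the linearized closed loop,
\[
\tfrac12|x_0|^2=\int_0^\infty\bigl(k|y|^2+y^\top\Gamma y\bigr)\dd t\le(1+|\Gamma|/k)\,k\|y\|^2 .
\]
Choose $k$ and then $T$ such that $k\int_0^T|y|^2\dd t\ge(1-\gamma/2)\frac12|x_0|^2$ for all $x_0$. On $[0,T]$, the nonlinear closed loop differs from the linear one by $o(|x_0|)$, and the claim follows.

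(b) Put $\eps=|x_0|$. We first show
\begin{equation}\label{eq:Eopt}
\Eo(x_0)\ge H(x_0)-W_0(x_0)-o(\eps^2).
\end{equation}
It suffices to treat a sequence $x_0\to0$ along which $x_0/\eps$ converges to some $\xi$. For $\beta>0$, let a bounded input $v$ steer the linearization from $\xi$ to $0$ with dissipation at most $W_0(\xi)+\beta$. For small $\eps$, the input $\eps v$ is admissible. It steers \eqref{eq:nl} from $x_0$ to a state of size $o(\eps)$, with dissipation at most $(W_0(\xi)+\beta+o(1))\eps^2$. By controllability and the inverse function theorem, this state can be steered to $0$ in unit time with state and input of size $o(\eps)$. As $\beta$ is arbitrary, \eqref{eq:Eopt} follows.

Now let $u$ be passive, and extend it by zero to $[0,\infty)$. All estimates below are uniform in $u$. We have $H(x(t))\le H(x_0)$ for all $t$, so by continuity $|x(t)|\le(1+o(1))\eps\le2\eps$. The recovered energy is at most $H(x_0)-\|z(x)\|^2$. In particular, $\|z(x)\|=O(\eps)$.

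Take $e$ from Lemma~\ref{le:lure}, let $\theta\in(0,1)$, and put $\mathcal C=\{x: e^\top x>(1-\theta)|x|\}$. Since $B^\top e=0$, we have $|\ddt e^\top x|=|e^\top f(x)|\le c\eps$. For $x_0\in\mathcal C$ and $t\le\theta$, it follows that
\[
|x(t)/\eps-e|^2\le2+o(1)-2(1-\theta-c\theta)=2(1+c)\theta+o(1).
\]
We fix $\theta$ so small that, for all small $\eps$,
\begin{equation}\label{eq:stuck}
|Lx(t)|\ge\tfrac12\eps|Le|\qquad(0\le t\le\theta).
\end{equation}

To apply \eqref{eq:lure}, we turn $x$ into a decaying trajectory of the linearization. Choose $\mu=\mu(\eps)>0$ with $\mu\to0$ such that $|f(x)-Ax|+|z(x)-Cx|\le\mu\eps$ for $|x|\le2\eps$. Let
\[
q=e^{-\mu t}\bigl(f(x)-Ax-\mu x\bigr),\qquad \dot g=(A-BB^\top)g+q,\qquad g(0)=0 .
\]
Then $|q(t)|\le3\mu\eps e^{-\mu t}$, so $\|g\|\le c\sqrt\mu\,\eps$ and $g(t)\to0$. The function $\tilde x=e^{-\mu t}x-g$ is a trajectory of the linearization with input $e^{-\mu t}u+B^\top g$. It starts at $x_0$ and tends to $0$, so \eqref{eq:lure} gives $\|C\tilde x\|^2=W_0(x_0)+\|L\tilde x\|^2$. Moreover, $\|C\tilde x\|\le\|z(x)\|+c\sqrt\mu\,\eps$, while \eqref{eq:stuck} yields $\|L\tilde x\|\ge\frac12\sqrt\theta\,|Le|\eps-o(\eps)$. Therefore
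\[
\Ep(x_0)\le H(x_0)-W_0(x_0)-\tfrac14\theta|Le|^2\eps^2+o(\eps^2).
\]
Together with \eqref{eq:Eopt}, this proves (b).
\end{proof}

\begin{remark}
In case (b), a stabilizing passive controller is not even optimal for the transition that it performs. Let $x_0\in\mathcal C$ be small and $x(t)\to0$. The controller supplies at least $-\Ep(x_0)$ on $[0,T]$. For large $T$, one can instead steer $x_0$ to $0$ almost optimally, wait, and reach $x(T)$ in the last unit of time. This supplies at most $-\Eo(x_0)+\frac\gamma2H(x_0)$.
\end{remark}

\section{Energy-optimal state feedback}\label{se:feedback}
We return to the linear system \eqref{eq:ph} and fix $T$ and $x_T$. This section needs neither controllability nor $0\in\inte\U$. Let $D_t$ be the set of states at time $t$ from which $x_T$ can be reached at time $T$ by an admissible input. It is nonempty, compact and convex, and Lipschitz in $t$ for the Hausdorff distance. The shaped energy is the least dissipation still to come,
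\[
W(t,\xi)=\min\Bigl\{\int_t^T|Cx|^2\dd s:\ x\text{ admissible},\ x(t)=\xi,\ x(T)=x_T\Bigr\},
\]
with $W(t,\xi)=\infty$ for $\xi\notin D_t$. It is convex in $\xi$, uniformly bounded where it is finite, and lower semicontinuous by weak compactness.

An optimal trajectory may run along the boundary of $D_t$, where $W(t,\cdot)$ need not have a subgradient. We therefore work within faces. For $x\in D_t$, define the subspace
\[
\V(t,x)=\{d\in\R^n:\ x\pm\eps d\in D_t\text{ for some }\eps>0\}.
\]
Then $D_t\cap(x+\V(t,x))$ is the face of $D_t$ that has $x$ in its relative interior \cite[Section 18]{Rockafellar}. Hence there is a vector $p(t,x)$ with
\begin{equation}\label{eq:subgrad}
W(t,x+d)\ge W(t,x)+p(t,x)^\top d\qquad\text{for all }d\in\V(t,x),
\end{equation}
and we fix any such choice. For $x\notin D_t$, we put $\V(t,x)=\R^n$ and $p(t,x)=x-\pi_t(x)$, where $\pi_t$ is the projection onto $D_t$. This is the extremal aiming rule of \cite{Krasovskii}. The feedback is the nonempty set
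\begin{equation}\label{eq:K}
\K(t,x)=\bigl\{u\in\U:\ p(t,x)^\top B(v-u)\ge0\text{ for all }v\in\U\text{ with }B(v-u)\in\V(t,x)\bigr\}.
\end{equation}
Off the boundary of $D_t$, it reads $u\in\argmin_{v\in\U}v^\top y_d$ with the shaped output $y_d=B^\top p(t,x)$. For $\U=[-1,1]^m$, this is the dry-friction law $u_i\in-\operatorname{Sign}(y_{d,i})$.

\begin{theorem}\label{th:feedback}
Let $x_0\in D_0$. A trajectory of \eqref{eq:ph} on $[0,T]$ with $x(0)=x_0$ solves \eqref{eq:ocp} if and only if $u(t)\in\K(t,x(t))$ for almost all $t$. Moreover, there is a single-valued selection $\kappa$ of $\K$ such that $\dot x=Ax+B\kappa(t,x)$ has a solution for every $x_0\in D_0$, and all these solutions are optimal.
\end{theorem}
\begin{proof}
\emph{Step 1: the closed loop reaches the target.} Let $u(t)\in\K(t,x(t))$ almost everywhere. The function $\rho(t)=\dist(x(t),D_t)$ is Lipschitz. Let $t$ be a Lebesgue point of $u$ at which the inclusion holds and $\rho(t)>0$. Let $\hat x$ be an admissible trajectory from $\pi_t(x(t))$ to $x_T$, and let $v_h\in\U$ be the mean of its input on $[t,t+h]$. With $p=p(t,x(t))$,
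\[
\rho(t+h)^2\le|x(t+h)-\hat x(t+h)|^2=\rho(t)^2+2hp^\top\bigl(Ap+B(u(t)-v_h)\bigr)+o(h).
\]
Here $p^\top B(u(t)-v_h)\le0$. So $(\rho^2)'\le2|A|\rho^2$ almost everywhere, $\rho\equiv0$, and $x(T)=x_T$.

From now on, let $(x,u)$ be any admissible trajectory from $x_0$ to $x_T$. The function
\[
\varphi(t)=W(t,x(t))+\int_0^t|Cx|^2\dd s
\]
is nondecreasing, and $x$ is optimal if and only if $\varphi$ is constant. Being also lower semicontinuous, $\varphi$ is left-continuous. In Steps 2--4 we use the coordinates $e^{-At}x$ without changing notation. The dynamics become $\dot x=b(t)u$ with $b(t)=e^{-At}B$. Once $\V$ and $p$ are transformed accordingly, \eqref{eq:subgrad} and \eqref{eq:K} keep their form, with $b(t)$ in place of $B$. Write $\V_t=\V(t,x(t))$ and $p_t=p(t,x(t))$.

\emph{Step 2: the face changes finitely often.} Let $s<t$. Using the input $u$ on $[s,t]$ shows that
\begin{equation}\label{eq:nested}
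x(t)+d\in D_t\quad\Longrightarrow\quad x(s)+d\in D_s ,
\end{equation}
so $\V_t\subset\V_s$. Next, let $d\in\V_s$, and let an admissible input $\hat u$ steer $x(s)+d$ to the target. We claim that
\begin{equation}\label{eq:inface}
g=\int_s^tb\,(\hat u-u)\dd\sigma\in\V_s .
\end{equation}
Exchanging $u$ and $\hat u$ on $[s,t]$ shows that $x(s)+d+g$ and $x(s)-g$ belong to $D_s$. Their midpoint $x(s)+d/2$ lies in the face $D_s\cap(x(s)+\V_s)$. Hence so does $x(s)-g$, which proves \eqref{eq:inface}.

Choose a simplex in $\V_s$ that is a neighborhood of $0$ in $\V_s$ and whose vertices satisfy $x(s)+d_j\in D_s$. By \eqref{eq:inface}, there are $g_j\in\V_s$ of size $O(t-s)$ with $x(t)+d_j+g_j\in D_t$. For $t$ close to $s$, the perturbed simplex is still a neighborhood of $0$ in $\V_s$, so $\V_t=\V_s$. Thus $[0,T)$ is the union of at most $n+1$ intervals $I=[t_j,t_{j+1})$ on each of which $\V_t$ equals a fixed subspace $\V$. By \eqref{eq:nested}, for $t$ in a compact subset of $I$, the set $D_t-x(t)$ contains a fixed ball around $0$ in $\V$. As $W$ is bounded, \eqref{eq:subgrad} shows that the restriction of $p_t$ to $\V$ is locally bounded on $I$.

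\emph{Step 3: sufficiency.} Let $s<t$ in $I$, and let $\hat u$ be optimal from $(s,x(s))$. Its trajectory is within $O(t-s)$ of $x$ on $[s,t]$ and arrives at $x(t)+g$, with $g$ as in \eqref{eq:inface}. Dynamic programming and \eqref{eq:subgrad} give
\begin{equation}\label{eq:phi}
0\le\varphi(t)-\varphi(s)\le-p_t^\top g+O((t-s)^2).
\end{equation}
So $\varphi$ is locally Lipschitz on each $I$ and, being left-continuous, continuous on $[0,T]$. Let $t$ be a Lebesgue point of $u$ at which $\varphi'(t)$ exists and $u(t)\in\K(t,x(t))$. Along some sequence $s\uparrow t$, the quotient $g/(t-s)$ converges to $b(t)(v-u(t))\in\V$ with $v\in\U$. Then \eqref{eq:K} and \eqref{eq:phi} yield $\varphi'(t)=0$. If the inclusion holds almost everywhere, $\varphi$ is therefore constant.

\emph{Step 4: necessity.} Let $\varphi$ be constant. On $I$, the sets $\Phi(s)=\{v\in\U: b(s)(v-u(s))\in\V\}$ are nonempty, compact, convex and measurable in $s$. Almost every $t\in I$ is a Lebesgue point of $u$ and of all functions $s\mapsto\dist(v,\Phi(s))$, since a countable dense set of $v$ suffices. Fix such a $t$ and $v\in\Phi(t)$, and let $\hat u(s)$ be the projection of $v$ onto $\Phi(s)$. Then
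\[
g=\int_t^{t+h}b\,(\hat u-u)\dd s\in\V,\qquad g=h\,b(t)(v-u(t))+o(h).
\]
The input $\hat u$ steers $x(t)-g$ to $x(t+h)$. Since $\varphi(t+h)=\varphi(t)$, we obtain
\[
W(t,x(t))-p_t^\top g\le W(t,x(t)-g)\le W(t,x(t))+O(h^2).
\]
Hence $p_t^\top b(t)(v-u(t))\ge0$, that is, $u(t)\in\K(t,x(t))$.

\emph{Step 5: the selection.} For $t<T$ and $\xi\in D_t$, let $u_{t,\xi}$ be the optimal input from $(t,\xi)$ of least $L^2$-norm. It is unique, and its tails are inputs of the same kind. Put $\kappa(t,\xi)=\lim_{h\downarrow0}h^{-1}\int_t^{t+h}u_{t,\xi}\dd s$ if this limit exists and lies in $\K(t,\xi)$. In all other cases take any element of $\K(t,\xi)$. By Step 4, $u_{0,x_0}(t)=\kappa(t,x(t))$ almost everywhere along its trajectory. Steps 1 and 3 show that every closed-loop solution is optimal.
\end{proof}

\begin{remark}
In the closed loop, $\ddt W=-|Cx|^2$, and hence $\ddt(W-H)=-u^\top y$. The optimal feedback is thus an energy-balancing controller in the sense of \cite{Ortega01}, with the time-varying shaped energy $W$. It is not bound to passive inputs, so there is no conflict with Theorem~\ref{th:passive}.
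\end{remark}

\section{Singular arcs and exact turnpike}\label{se:turnpike}
We now show that the switching of the optimal feedback gives way to a singular arc after finite time.

\begin{assumption}\label{as:reg}
The pair $(A,B)$ is controllable, $0\in\inte\U$, and $G(s)$ is injective for some $s\in\mathbb C$.
\end{assumption}

The last condition is the regularity of the optimality pencil \cite[Proposition 3.1]{Hidden}. For $m=1$ it only says that $R\ne0$.

We use the canonical form of Morse \cite{Morse}, which for injective $G$ states the following. There are matrices $F,K$, coordinates for the input, and coordinates $x=(x^1,\dots,x^m,\eta)$ with $x^i\in\R^{r_i}$, $r_i\ge1$, $\eta\in\R^{n_0}$, such that, with $\hat A=A+BF+KC$, the system $\dot x=\hat Ax+Bv$ reads
\begin{equation}\label{eq:morse}
\dot x^i_k=x^i_{k+1}\quad(k<r_i),\qquad\dot x^i_{r_i}=v_i,\qquad\dot\eta=A_0\eta .
\end{equation}
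Moreover, $Cx=S_0\binom{\zeta}{C_0\eta}$, where $\zeta=(x^1_1,\dots,x^m_1)$ and $S_0$ is invertible. We write $\Pi x=\eta$ and $r=\max_ir_i$.

\begin{lemma}\label{le:sigma}
Under Assumption~\ref{as:reg}, there is a finite-dimensional shift-invariant space $\Sigma$ of real-analytic trajectories on $\R$ with the following properties for all $a<b$.
\begin{enumerate}
\item[(i)] The map $\bar x\mapsto(\Pi\bar x(a),\Pi\bar x(b))$ is an isomorphism from $\Sigma$ onto $\R^{2n_0}$.
\item[(ii)] Each $\bar x\in\Sigma$ has an adjoint $\lambda$, which depends linearly and shift-invariantly on $\bar x$, such that every trajectory $x$ satisfies
\[
\int_a^b(C\bar x)^\top Cx\dd t=\lambda(a)^\top\Pi x(a)-\lambda(b)^\top\Pi x(b).
\]
\item[(iii)] A lossless trajectory on $[a,b]$ satisfies $u=Fx$, vanishes if $\Pi x(a)=0$, and is the restriction of an element of $\Sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
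System \eqref{eq:ph} is $\dot x=\hat Ax+B(u-Fx)-KCx$. Its $\eta$-component and its output have the form
\begin{equation}\label{eq:slow}
\dot\eta=A_1\eta+B_1\zeta,\qquad Cx=C_1\eta+D_1\zeta,
\end{equation}
with $D_1$ injective. The pair $(A_1,B_1)$ is controllable because $(A,B)$ is. The remaining equations determine $x^i_2,\dots,x^i_{r_i}$ and $u$ from $(\eta,\zeta)$ by successive differentiation. So a trajectory is determined by $(\eta,\zeta)$, and every smooth solution of the differential equation in \eqref{eq:slow} comes from a trajectory.

Let $\Sigma$ consist of the trajectories that come from solutions of \eqref{eq:slow} with
\[
\dot\lambda=-A_1^\top\lambda-C_1^\top(C_1\eta+D_1\zeta),\qquad 0=B_1^\top\lambda+D_1^\top(C_1\eta+D_1\zeta).
\]
The last equation determines $\zeta$, so this is a linear differential equation for $(\eta,\lambda)\in\R^{2n_0}$. Differentiating $\lambda^\top\Pi x$ gives the identity in (ii). If $\eta(a)=\eta(b)=0$, this identity yields $C\bar x=0$. Then $\zeta=0$ and $\eta=0$, and controllability gives $\lambda=0$. This proves (i) and shows that $\bar x$ determines $\lambda$.

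If $Cx=0$, then $\zeta=0$, hence all $x^i$ vanish and $u=Fx$. If also $\Pi x(a)=0$, then $x=0$. For a general lossless $x$, take $\bar x\in\Sigma$ with the same values of $\Pi x$ at $a$ and $b$. By (ii), $0=\int_a^b|Cx|^2=\int_a^b|C\bar x|^2+\int_a^b|C(x-\bar x)|^2$. So $x-\bar x$ is lossless, and therefore zero.
\end{proof}

By (ii), the elements of $\Sigma$ minimize the dissipation even without input constraints, so they are singular arcs in the usual sense. We call a trajectory \emph{singular} on an interval if it coincides there with an element of $\Sigma$.

The next lemma is the key estimate. It says that a state in $\ker\Pi$ can be removed by a small input, at a cost comparable to what any bounded input dissipates.

\begin{lemma}\label{le:steer}
Let Assumption~\ref{as:reg} hold and $\delta,M>0$. There are $c>0$ and $\nu,\tau_0\in(0,1]$ with the following property. Let $(\xi,w)$ be a trajectory on $[0,\tau]$ with $0<\tau\le\tau_0$ and
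\[
|\xi|,|w|\le M,\qquad\Pi\xi(0)=0,\qquad\beta:=\int_0^\tau|C\xi|^2\dd t\le\nu\tau^{2r+1}.
\]
Then there is a trajectory $(\tilde\xi,\tilde w)$ with $\tilde\xi(0)=\xi(0)$, $|\tilde w|\le\delta$ and $\int_0^\tau|C\tilde\xi|^2\dd t+|\tilde\xi(\tau)|^2\le c\beta$. The same holds with time reversed.
\end{lemma}
\begin{proof}
Let $\hat\xi$ solve \eqref{eq:morse} with $v=w-F\xi$ and $\hat\xi(0)=\xi(0)$. Then $(\hat\xi-\xi)'=\hat A(\hat\xi-\xi)+KC\xi$, so $|\hat\xi-\xi|\le c\sqrt\beta$. Hence the components $\zeta_i$ of $\hat\xi$ satisfy
\[
\int_0^\tau\zeta_i^2\dd t\le c\beta,\qquad|\zeta_i^{(r_i)}|\le M':=(1+|F|)M .
\]
Each chain has its own time scale $h_i=\max_{0\le k<r_i}|\zeta_i^{(k)}(0)|^{1/(r_i-k)}$. If $h_i=0$, we set $\tilde\zeta_i=0$. Otherwise, put $h=\min\{h_i,\tau\}$ and $\phi(s)=h^{-r_i}\zeta_i(hs)$ for $s\in[0,1]$. Then $|\phi^{(r_i)}|\le M'$ and $\max_{k<r_i}|\phi^{(k)}(0)|\ge1$. On $[0,s_0]\subset[0,1]$, the Taylor polynomial of $\phi$ of degree $r_i-1$ has $L^2$-norm at least $cs_0^{r_i-1/2}$, while the remainder has norm at most $M's_0^{r_i+1/2}$. A small fixed $s_0$ thus bounds $\int_0^1\phi^2\dd s$ from below by a positive constant. Consequently,
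\begin{equation}\label{eq:scale}
h^{2r_i+1}\le c\beta\le c\nu\tau^{2r_i+1}.
\end{equation}

Let $\Lambda>1$. By \eqref{eq:scale}, for $\nu$ small in terms of $\Lambda$ we have $\Lambda h\le\tau$. Then $h=h_i$ and $\max_{k<r_i}|\phi^{(k)}(0)|=1$. Let $\psi$ be the Hermite polynomial of degree at most $2r_i-1$ with $\psi^{(k)}(0)=\phi^{(k)}(0)$ and $\psi^{(k)}(\Lambda)=0$ for $k<r_i$. It has the form $\sum_{k<r_i}\phi^{(k)}(0)\Lambda^k\psi_k(s/\Lambda)$ with fixed polynomials $\psi_k$. So $|\psi^{(r_i)}|\le c/\Lambda$ on $[0,\Lambda]$. We fix $\Lambda$ such that this bound is at most $\delta/(2\sqrt m)$, and then we fix $\nu$. Define
\[
\tilde\zeta_i(t)=h^{r_i}\psi(t/h)\quad(t\le\Lambda h),\qquad\tilde\zeta_i(t)=0\quad(t\ge\Lambda h).
\]
By \eqref{eq:scale}, $\int_0^\tau\tilde\zeta_i^2\dd t\le ch^{2r_i+1}\le c\beta$.

The functions $\tilde\zeta_i$, their derivatives and $\eta=0$ form a solution $\xi^\sharp$ of \eqref{eq:morse} with an input $|\tilde v|\le\delta/2$. It satisfies $\xi^\sharp(0)=\xi(0)$, $\xi^\sharp(\tau)=0$, $|\xi^\sharp|\le c\tau$ and $\int_0^\tau|C\xi^\sharp|^2\dd t\le c\beta$. Let $\tilde\xi$ solve \eqref{eq:ph} with $\tilde\xi(0)=\xi(0)$ and $\tilde w=F\tilde\xi+\tilde v$. Then
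\[
(\tilde\xi-\xi^\sharp)'=(A+BF)(\tilde\xi-\xi^\sharp)-KC\xi^\sharp,
\]
so $|\tilde\xi-\xi^\sharp|\le c\sqrt\beta$. This gives the asserted estimate. Since $\sqrt\beta\le\tau$, we also have $|\tilde w|\le c\tau+\delta/2\le\delta$ for small $\tau_0$. Reversing time only changes signs in \eqref{eq:morse}.
\end{proof}

\begin{proposition}\label{pr:local}
Let Assumption~\ref{as:reg} hold, and let $x^\circ\in\Sigma$ have an input with $u^\circ(t)\in\inte\U$ for $|t|\le a$, where $a>0$. There is $\eps>0$ such that every optimal trajectory $x^*$ on $[-a,a]$ with $|x^*-x^\circ|\le\eps$ is singular on $[-a/2,a/2]$.
\end{proposition}
\begin{proof}
Choose $\delta>0$ with $\mathbb B_{2\delta}(u^\circ(t))\subset\U$ for $|t|\le a$. For $\rho\in[a/2,a]$, let $x_\rho\in\Sigma$, with input $u_\rho$, satisfy $\Pi x_\rho(\pm\rho)=\Pi x^*(\pm\rho)$. The isomorphism in Lemma~\ref{le:sigma}(i) depends continuously on $\rho$, so $|x_\rho-x^\circ|+|u_\rho-u^\circ|\le c\eps$ on $[-a,a]$. For small $\eps$, we thus have $\mathbb B_\delta(u_\rho(t))\subset\U$. Moreover, the trajectory $x^*-x_\rho$ and its input are bounded by $M=1+\operatorname{diam}\U$. Define the excess
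\[
\mathcal E(\rho)=\int_{-\rho}^\rho|C(x^*-x_\rho)|^2\dd t=\min_{\bar x\in\Sigma}\int_{-\rho}^\rho|C(x^*-\bar x)|^2\dd t .
\]
The second equality follows from Lemma~\ref{le:sigma}(ii). Hence $\mathcal E$ is nondecreasing, and $\mathcal E(a)\le c\eps^2$.

Take $\nu,\tau_0$ from Lemma~\ref{le:steer}. We claim that, after decreasing $\tau_0$, there is $\theta\in(0,1)$ independent of $x^*$ and $\eps$ such that
\begin{equation}\label{eq:decay}
0<\tau\le\tau_0,\quad\rho-\tau\ge a/2,\quad\mathcal E(\rho)\le\nu\tau^{2r+1}\qquad\Longrightarrow\qquad\mathcal E(\rho-\tau)\le\theta\,\mathcal E(\rho).
\end{equation}
Put $\xi=x^*-x_\rho$, and let $\beta\le\mathcal E(\rho)$ be its dissipation on the two layers $\rho-\tau\le|t|\le\rho$. Apply Lemma~\ref{le:steer} forward from $-\rho$ and backward from $\rho$. The two resulting pieces end in states of size at most $c\sqrt\beta$. The gap between them has length between $a$ and $2a$. By controllability, we can join them with state and input of size at most $c\sqrt\beta$, which is below $\delta$ if $\tau_0$ is small. We obtain a trajectory $\tilde\xi$ with $\tilde\xi(\pm\rho)=\xi(\pm\rho)$, input bounded by $\delta$, and dissipation at most $c_1\beta$ for a constant $c_1>1$.

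The trajectory $x_\rho+\tilde\xi$ is admissible and has the same end values as $x^*=x_\rho+\xi$. By Lemma~\ref{le:sigma}(ii), both $C\xi$ and $C\tilde\xi$ are orthogonal to $Cx_\rho$ in $L^2(-\rho,\rho)$. Optimality of $x^*$ therefore gives $\mathcal E(\rho)\le c_1\beta$. Hence
\[
\mathcal E(\rho-\tau)\le\mathcal E(\rho)-\beta\le(1-1/c_1)\,\mathcal E(\rho),
\]
which is \eqref{eq:decay}.

Now let $\sigma_j=\sigma_0\theta^{j/(2r+1)}$, where $\sigma_0\in(0,\tau_0]$ is so small that $\sum_j\sigma_j\le a/2$. Put $\rho_0=a$ and $\rho_{j+1}=\rho_j-\sigma_j$. Choose $\eps$ so small that $\mathcal E(a)\le\nu\sigma_0^{2r+1}$. By \eqref{eq:decay} and induction, $\mathcal E(\rho_j)\le\nu\sigma_j^{2r+1}$ for all $j$. Thus $\mathcal E(a/2)=0$, and Lemma~\ref{le:sigma}(iii) gives $x^*=x_{a/2}$ on $[-a/2,a/2]$.
\end{proof}

Let $F_0$ be any matrix such that $u=F_0x$ along all lossless trajectories, for instance $F_0=F$. We call $F_0x$ the \emph{holding input}. It vanishes on $\X_c$, because free undamped motions are lossless.

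\begin{theorem}\label{th:turnpike}
Let Assumption~\ref{as:reg} hold. Let $X_0,X_f\subset\R^n$ be compact, and let every point of $X_f$ be reachable from $0$ by an admissible input. The following statements hold for all $T>0$, $x_0\in X_0$, $x_T\in X_f$ and all solutions $x^*$ of \eqref{eq:ocp}, with constants $N_\delta$ and $t_0$ that do not depend on these data.
\begin{enumerate}
\item[(a)] For each $\delta>0$, the set of times $t$ at which $\mathbb B_\delta(F_0x^*(t))\subset\U$ but $x^*$ is not singular near $t$ has measure at most $N_\delta$.
\item[(b)] If the system has positive resistance and $T>2t_0$, then $x^*$ is singular on all of $[t_0,T-t_0]$.
\end{enumerate}
\end{theorem}
\begin{proof}
The pair $(A,B)$ is controllable, $A$ has no eigenvalue with positive real part, and $0\in\inte\U$. Hence every state can be steered to $0$ admissibly \cite[Chapter 2]{LeeMarkus}. The states for which this is possible in time $t$ are interior to those for which it is possible in time $t+1$. The same holds for reachability from $0$. By compactness, one time suffices for all of $X_0$ and $X_f$. Comparing with a trajectory that rests at $0$, we find a bound $\Delta$ for the dissipation of $x^*$; for bounded $T$ such a bound is trivial. Lemma~\ref{le:split} gives a uniform bound $|x^*_s|\le M_0$.

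\emph{Step 1. For each $\delta>0$ there is $\gamma>0$ such that an optimal trajectory on $[t-1,t+1]$ with $|x_s|\le M_0$, dissipation at most $\gamma$, and $\mathbb B_\delta(F_0x(t))\subset\U$ is singular near $t$.}

Otherwise, take counterexamples $x^k$ with $t=0$ whose dissipation tends to $0$. Subtracting the free lossless motion $e^{At}x^k_c(0)$ affects none of the properties in question, so we may assume $x_c^k(0)=0$. A subsequence then converges uniformly to a lossless trajectory $x^\circ$. By Lemma~\ref{le:sigma}(iii), it belongs to $\Sigma$. Its input $F_0x^\circ$ lies in $\inte\U$ near $0$. By Proposition~\ref{pr:local}, $x^k$ is singular near $0$ for large $k$, a contradiction.

The times $t\in[1,T-1]$ with $\int_{t-1}^{t+1}|Cx^*|^2\dd s>\gamma$ have measure at most $2\Delta/\gamma$. This proves (a) with $N_\delta=2+2\Delta/\gamma$. From now on, we assume positive resistance.

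\emph{Step 2. For each $\eps>0$ there are $\ell\ge1$ and $\gamma'>0$ such that an admissible trajectory on $[t-\ell,t+\ell]$ with $|x_s|\le M_0$ and dissipation at most $\gamma'$ satisfies $|x_s(t)|\le\eps$.}

Otherwise, a limit of counterexamples gives a bounded solution $(x_s,u)$ of the damped subsystem on $\R$ with $Cx_s=0$ and $x_s(0)\ne0$. The Fourier transform of $u$ satisfies $G(i\omega)\hat u=0$ in the sense of distributions. Since $G(i\omega)$ has a smooth left inverse, $u=0$. A bounded solution on $\R$ of a Hurwitz system vanishes, a contradiction.

\emph{Step 3. For each $\beta>0$ there is $t_1$ such that $\int_{t_1}^{T-t_1}|Cx^*|^2\dd t\le\beta$ whenever $T\ge2t_1$.}

Let $\eps>0$. Among more than $\Delta/\gamma'$ disjoint windows of length $2\ell$, one has dissipation at most $\gamma'$. By Step 2, there is thus $t_2=t_2(\eps)$ such that, for $T\ge2t_2$, we find $a\le t_2$ and $b\ge T-t_2$ with $|x_s^*(a)|,|x_s^*(b)|\le\eps$. Integrating from the nearer end of $[0,T]$ gives $|x_c^*(a)|,|x_c^*(b)|\le c(1+t_2)$.

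The state $x_s^*(a)$ can be steered to $0$ in unit time, with state and input of size $O(\eps)$. The state $x_c^*(a)$ can be steered to $0$ in $k$ unit steps through the points $(1-j/k)e^{Aj}x_c^*(a)$. Each step is a free lossless motion plus a trajectory with state and input of size $O((1+t_2)/k)$. We add these two motions, rest at $0$, and reach $x^*(b)$ in the same way. If $T\ge2(t_2+k)$, this joins $x^*(a)$ to $x^*(b)$ with
\[
|u|\le c\Bigl(\eps+\frac{1+t_2}{k}\Bigr),\qquad\int_a^b|Cx|^2\dd t\le c\Bigl(\eps^2+\frac{(1+t_2)^2}{k}\Bigr).
\]
Choose first $\eps$ and then $k$ such that the input is admissible and the dissipation is at most $\beta$. Optimality on $[a,b]$ proves the claim with $t_1=t_2+k$.

To finish, fix $\delta>0$ with $\mathbb B_{2\delta}(0)\subset\U$ and $\eps>0$ with $|F_0|\eps\le\delta$. Take $\gamma,\gamma',\ell$ from Steps 1 and 2, take $t_1$ from Step 3 for $\beta=\min\{\gamma,\gamma'\}$, and put $t_0=t_1+\ell$. For $t\in[t_0,T-t_0]$, Step 2 gives $|F_0x^*(t)|=|F_0x_s^*(t)|\le\delta$. By Step 1, $x^*$ is singular near $t$. As the elements of $\Sigma$ are analytic, one of them agrees with $x^*$ on the whole interval.
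\end{proof}

On the infinite horizon, the optimal feedback becomes time-invariant and can be compared directly with classical designs. Let $W_\infty(x_0)$ be the infimum of $\|Cx\|^2$ over the admissible trajectories on $[0,\infty)$ that start at $x_0$.

\begin{theorem}\label{th:infinite}
Let Assumption~\ref{as:reg} hold, let the system have positive resistance, and let $A$ be Hurwitz.
\begin{enumerate}
\item[(a)] The function $W_\infty$ is convex with Lipschitz gradient. For every $x_0$, system \eqref{eq:ph} with the feedback
\begin{equation}\label{eq:friction}
u\in\argmin_{v\in\U}\ v^\top B^\top\nabla W_\infty(x)
\end{equation}
has exactly one solution. It tends to $0$, and it is the unique admissible trajectory that does so with least energy supply.
\item[(b)] There is a matrix $F_*$ such that every closed-loop solution satisfies $u=F_*x$ after finite time.
\item[(c)] A feedback $\kappa:\R^n\to\U$ that generates these solutions takes values in $\partial\U$ in every neighborhood of $0$. In particular, no continuous feedback with $\kappa(0)=0$ is energy optimal.
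\end{enumerate}
\end{theorem}
\begin{proof}
(a) Admissible trajectories are bounded. By Step 2 of the previous proof, they tend to $0$ if their dissipation is finite. The energy supply of a trajectory that tends to $0$ is $\|Cx\|^2-H(x_0)$. So it suffices to minimize $\|Cx\|$.

Let $\mathcal Z\subset L^2(0,\infty)$ consist of the square-integrable outputs $Cx$ of admissible trajectories starting at $0$. This set is convex, and it is closed by weak-$*$ compactness of the inputs. We have $W_\infty(x_0)=\dist(-Ce^{A\cdot}x_0,\mathcal Z)^2$. In a Hilbert space, the squared distance to a closed convex set is convex, has a Lipschitz gradient, and is attained at a unique point. By Lemma~\ref{le:sigma}(iii), the optimal trajectory is unique as well. Since $W_\infty$ is $C^1$, dynamic programming gives $\min_{v\in\U}\nabla W_\infty(x)^\top(Ax+Bv)=-|Cx|^2$. Along admissible trajectories, therefore,
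\begin{equation}\label{eq:gap}
\ddt W_\infty(x)+|Cx|^2=\max_{v\in\U}\ (u-v)^\top B^\top\nabla W_\infty(x).
\end{equation}
The left side vanishes along the optimal trajectory, which thus solves \eqref{eq:friction}. Conversely, \eqref{eq:friction} and $W_\infty\ge0$ imply $\|Cx\|^2\le W_\infty(x_0)$.

(b) The dissipation on $[t,\infty)$ tends to $0$. By Steps 1 and 2, the optimal trajectory eventually agrees with an element of $\Sigma$ that tends to $0$. Let $\bar x$ be any such element. Its shifts tend to $0$ in the finite-dimensional space $\Sigma$, so its adjoint tends to $0$. If $\bar x(0)=0$, Lemma~\ref{le:sigma}(ii) and (iii) give $\bar x=0$ and $\bar u=0$. Hence $\bar u(0)=F_*\bar x(0)$ for a fixed matrix $F_*$, and shift invariance gives $\bar u=F_*\bar x$.

(c) Suppose that $\kappa$ takes values in $\inte\U$ near $0$. By \eqref{eq:friction} and continuity, $B^\top\nabla W_\infty=0$ near $0$. Then \eqref{eq:gap} gives $0\le W_\infty(x(1))=-\int_0^1|Cx|^2\dd t$ for all trajectories with $x(0)=0$ and small input. By controllability $C=0$, which contradicts Assumption~\ref{as:reg}.
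\end{proof}

\section{Examples}\label{se:examples}
{\it Example 1:} A current source feeds a unit capacitor in parallel with a unit inductor of resistance $\varrho>0$:
\[
\dot x_1=-x_2+u,\qquad\dot x_2=x_1-\varrho x_2,\qquad y=x_1,\qquad|u|\le1 .
\]
Here $R=\operatorname{diag}(0,\varrho)$ and $B=(1,0)^\top$, so the dissipation is not collocated. In the proof of Lemma~\ref{le:lure}, $MB=0$ forces $M=\operatorname{diag}(0,\mu)$. Then $L^\top L$ has first diagonal entry $0$ and off-diagonal entry $\mu$, so $\mu=0$. By \eqref{eq:Eopt}, $\Eo(x_0)=(1-o(1))H(x_0)$.

Now let $x_0=(0,\eps)$ and let the input be passive. Then $|x_1|\le\eps$, so $|x_2(t)/\eps-e^{-\varrho t}|\le1/\varrho$ and $x_2(t)^2\ge\eps^2(e^{-2\varrho t}-2e^{-\varrho t}/\varrho)$. The energy recovered up to time $t$ is at most
\[
\tfrac12\eps^2-\tfrac12x_2(t)^2-\varrho\int_0^tx_2^2\dd s\le\frac{2\eps^2}{\varrho}=\frac4\varrho\,H(x_0).
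\]
Thus optimal control recovers almost all of the energy for small $\eps$, whereas no passive controller recovers more than the fraction $4/\varrho$.

Since $\ddot x_2+\varrho\dot x_2+x_2=u$ and the dissipation is $\varrho\int x_2^2\dd t$, problem \eqref{eq:ocp} is a perturbation of Fuller's problem. The system has positive resistance, $r=2$ and $\Sigma=\{0\}$. By Theorem~\ref{th:turnpike}(b), for targets reachable from $0$, the optimal trajectory rests exactly at the origin on $[t_0,T-t_0]$.\smallskip

{\it Example 2:} The benchmark of \cite[Section 5]{Schaller21}, also used in \cite{Sarkar25}, consists of two masses joined by a spring and a damper, with a force $|u|\le u_{\max}$ on the first mass. With the relative velocity $w=x_1-x_2$, it reads
\[
\dot x_1=-w+x_3+u,\qquad\dot x_2=w-x_3,\qquad\dot x_3=-w,\qquad y=x_1,\qquad|Cx|^2=w^2 .
\]
The system is controllable and observable, and $\ran R$ is spanned by $(1,-1,0)^\top\notin\ran B$. By Theorem~\ref{th:passive}(b), passive control is not energy optimal.

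Here $G(0)=0$, so only part (a) of Theorem~\ref{th:turnpike} applies. The holding input is $F_0x=-2x_3$. We may take $\eta=(x_2,x_3)$, and $(x_2+x_3)''=w$ shows that $w$ is affine in $t$ on singular arcs. Hence, outside a set of times whose measure is bounded independently of $T$, the optimal relative velocity is locally an affine function of time wherever $2|x_3|\le u_{\max}-\delta$.

\section{Conclusion}\label{se:conclusion}
The minimal energy supply problem for linear pH systems has a feedback solution, which acts as dry friction on the output of a shaped convex energy. Near a nondegenerate energy minimum with controllable and observable linearization, passive controllers match optimal control to leading order only if the dissipation is collocated with the input. For controllable linear systems with positive resistance, an interior zero input and targets reachable from the origin, optimal trajectories are exactly singular outside two end intervals of fixed length. When $G$ has zeros on the imaginary axis, we proved this only up to a set of bounded measure and at times when the holding input is unsaturated. The remaining case, and the feedback synthesis for nonlinear pH systems, are left open.

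\end{document}
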